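# Optimal Last-Iterate Convergence for Large Games with Compact Strategy Sets and Nonlinear Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash equilibrium (GNE) seeking in aggregative games with $N$ independently drawn players, arbitrary compact convex strategy sets and nonsmooth convex coupled constraints. Regularity is required only of the expected response of the population. The realized game need not be monotone or satisfy a rank condition. We show that, with probability exponentially close to one, a decentralized fixed-stepsize algorithm converges linearly to the exact variational GNE, at a rate with no explicit dependence on $N$. When the expected response is smooth, a second algorithm has error at most $(Q/(Nk))^{k/2}$ after a short start-up and $k$ averaging rounds, although the realized responses are merely Lipschitz. A matching lower bound shows that the optimal number of rounds for accuracy $\varepsilon$ is asymptotically $2\log(1/\varepsilon)/(\log N+\log\log(1/\varepsilon))$.

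## I. Introduction

Firms that share markets, or users who share a power grid, play a game in which the feasible decisions of each depend on those of the others. The usual solution concept is the variational GNE, where everyone faces the same price for each shared resource. Every price adjustment costs communication, so the speed at which the actual iterates approach this equilibrium matters.

Meng and Li [1] gave a decentralized algorithm with a linear last-iterate rate for strongly monotone games with affine coupled inequalities. Their players have no local constraints, and the constraint matrix of every player must have full row rank. Their contraction factor is at best $1-O(N^{-2})$. They asked whether linear convergence is possible with compact strategy sets and nonlinear constraints.

The obstacle is that a player on the boundary of its strategy set may not react to prices at all. However, the experiment in [1] uses many randomly generated firms and few markets, and in such a population some firms should react at every price. This suggests imposing the rank condition only on average. We show that this suffices, and that a large population then makes equilibrium seeking faster.

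**Our Contribution.** We consider aggregative games whose players have independent private data and can compute their own responses to a price.

1) If the expected response is strongly monotone, a fixed-stepsize algorithm with one exchange between neighbors per iteration converges linearly to the exact equilibrium of the finite game (Theorem 1). The rate depends only on a condition number and the spectral gap of the network. This answers the question of [1] for large aggregative games.

2) If the expected response is also smooth, the error can be made to decay like $(Nk)^{-k/2}$, up to a geometric factor (Theorem 2). No differentiability or semismoothness is required of any individual response. A local rate of order $k^{-k/2}$ holds for every strongly monotone game and almost every capacity vector (Corollary 2).

3) No method based on the players' responses can improve the exponent $1/2$, in either $N$ or $k$ (Theorem 3). This determines the optimal number of rounds, including the leading constant (Corollary 1).

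The main tool is a law of large numbers for difference quotients that holds at the random equilibrium, at all scales simultaneously (Lemma 3). The corresponding uniform law is false.

**Related Work.** Linear rates for aggregative games with full-rank affine constraints appear in [2], [3]. For nonlinear constraints and local sets, a recent distributed method has a sublinear rate [4]. In strongly convex optimization with $m$ constraints, cutting planes on the multipliers [5], [6] achieve $O(m\log(1/\varepsilon))$ dual queries. Random payoffs give linear rates in matrix games [7]. None of these bounds is superlinear or improves with the population size.

Smoothing by aggregation is classical in economics [8]. Approximations of large finite problems by their limits are studied in [9], [10], with errors polynomial in $1/N$. Rates that improve with the sample size are known for distributed quadratic problems [11]. For nonsmooth functions, uniform laws for derivatives can fail [12].

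Nonsmooth Newton methods usually rely on semismoothness [13], whereas the projection onto a planar convex set need not even be directionally differentiable [14]. Bounds of the form $(Q/k)^{k/2}$ are known for quasi-Newton methods on smooth problems [15], and we borrow from them the final use of the arithmetic–geometric mean inequality. Average-case root finding for smooth functions is treated in [16]. Lemma 2 gives versions of Morrey's inequality and of Dorronsoro's theorem [17] with explicit constants. Its use of heat flow follows an idea of [18].

Section II describes the model, Section III contains the algorithms and the main results, Section IV treats Nash–Cournot games, and Section V concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $|\cdot|$ for the Euclidean norm of an array. The Jacobian of $\phi$ is $D\phi$. The $L^p(\mathbb R^d)$ norm is $\|\cdot\|_p$, and $\|D\phi\|_p$ is that of $v\mapsto\|D\phi(v)\|$. The closed ball is $\mathbb B(v,r)$, and $\operatorname{avg}_B$ is the average over $B$. The unit coordinate vectors are $\mathbf e_j$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

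## II. Problem Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty compact convex set $X_i\subset\mathbb R^{n_i}$ and pays $f_i(x_i,s(x))$. The aggregate and the $m\ge1$ coupled constraints are
$$s(x):=\frac1N\sum_{i=1}^N(H_ix_i+a_i)\in\mathbb R^{m_0},\qquad \sum_{i=1}^N\big(g_i(x_i)-b_i\big)\le0 .$$
Here $a_i$ is an inflexible load and $b_i$ is an endowment. All data with index $i$ are private. Put $d:=m_0+m$, where $m_0=0$ is allowed. The gradient of player $i$'s cost in its own decision is $F_i(x_i,s(x))$, where
$$F_i(x_i,s):=\nabla_{x_i}f_i(x_i,s)+\tfrac1NH_i^\top\nabla_sf_i(x_i,s).$$

**Assumption 1.** Each $f_i$ is continuously differentiable, and $f_i(x_i,s(x))$ is convex in $x_i$. The map $F_i(\cdot,s)$ is $\mu$-strongly monotone on $X_i$. The maps $F_i(x_i,\cdot)$, $H_i$ and $g_i$ are $L$-Lipschitz, and the components of $g_i$ are convex. For $x_i\in X_i$, the vectors $H_ix_i$, $g_i(x_i)$, $a_i$, $b_i$ have norm at most $R$, where $R\ge1$.

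Fix a price cap $\Lambda\in[1,R]$. Let $P$ be the projection onto the set of *signals*
$$Z:=\{z=(s,\lambda):\ \|s\|\le3R,\ \lambda\ge0,\ \|\lambda\|\le\Lambda\}.$$
The *response* $x_i(z)$ is the unique $x_i\in X_i$ such that
$$F_i(x_i,s)^\top(y-x_i)+\lambda^\top\big(g_i(y)-g_i(x_i)\big)\ge0\qquad\forall y\in X_i. \tag{1}$$
Adding (1) for two signals shows that $x_i(\cdot)$ is $(\sqrt2L/\mu)$-Lipschitz. A feasible profile $x^*$ is a *variational GNE* with multiplier $\lambda^*\ge0$ if $x_i^*=x_i(s(x^*),\lambda^*)$ for all $i$ and $\lambda^{*\top}\sum_i(g_i(x_i^*)-b_i)=0$. These are the KKT conditions of the $N$-player game with a common multiplier.

Define
$$T_i(z):=\big(s-H_ix_i(z),\,-g_i(x_i(z))\big),\qquad u_i:=(a_i,-b_i),$$
and let $T$ and $u$ be their averages over $i$. Each $T_i$ is Lipschitz with constant $\ell:=1+2L^2/\mu$.

**Assumption 2.** The types $(X_i,f_i,g_i,H_i)$ are independent, and the responses depend measurably on them. Given the types, $u$ has a density bounded by $\rho^{-d}$, where $\rho\in(0,1]$.

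The types need not be identically distributed. It suffices that a single $u_i$ have a bounded density given all other data. Then $\rho$ is of order $1/N$, and only $\log(1/\rho)$ will enter the bounds.

**Assumption 3.** The map $\bar T:=\mathbb ET$ is $\nu$-strongly monotone on $Z$. Almost surely, the solution $(\bar s,\bar\lambda)$ of the variational inequality for $\bar T-u$ on $Z$ satisfies $\|\bar\lambda\|\le\Lambda-1$.

The first part is the rank condition on average (see Section IV). The second says that the cap does not bind in the mean game.

**Assumption 4.** The players communicate through a doubly stochastic matrix $W=(w_{ij})$ supported on a connected undirected graph, and $\sigma:=\|W-\mathbf 1\mathbf 1^\top/N\|<1$.

As in [1], prices will be obtained by projecting an unconstrained variable $v$. Set $\alpha:=\nu/\ell^2\le1$ and $\theta:=\nu^2/(2\ell^2)\le1/2$, and define the normal maps [19]
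$$\Phi_i(v):=v-P[v]+\alpha\big(T_i(P[v])-u_i\big),\qquad \Phi:=\frac1N\sum_i\Phi_i,$$
$$\bar\Phi(v):=v-P[v]+\alpha\big(\bar T(P[v])-u\big),\qquad \Delta:=\Phi-\bar\Phi .$$
The fluctuation $\Delta$ is a function of the types alone. By Lemma 1 below, $\bar\Phi$ has a unique zero $\bar v$, and $P[\bar v]=(\bar s,\bar\lambda)$.

The last assumption is not needed for linear convergence.

**Assumption 5.** For some $\Gamma\ge1$, almost surely $\bar\Phi$ has a $\Gamma$-Lipschitz Jacobian on $\mathbb B(\bar v,1/\Gamma)$.

This holds if $\bar T$ has a Lipschitz Jacobian and the mean game is strictly complementary with a fixed margin, because $P$ is then affine near $\bar v$.

## III. The Developed Algorithms and Convergence Analysis

Both algorithms seek a zero of $\Phi$. The first applies the tracking technique of [20] to the maps $\Phi_i$.

**Algorithm 1 (Decentralized Response Tracking).** Player $i$ chooses any $v_{i,0}\in\mathbb R^d$ and sets $y_{i,0}=\Phi_i(v_{i,0})$. At iteration $k\ge0$ it plays $x_{i,k}=x_i(P[v_{i,k}])$ and updates
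$$v_{i,k+1}=\sum_jw_{ij}v_{j,k}-\gamma y_{i,k},$$
$$y_{i,k+1}=\sum_jw_{ij}y_{j,k}+\Phi_i(v_{i,k+1})-\Phi_i(v_{i,k}).$$

The second algorithm works in *rounds*. In a round, each player evaluates $\Phi_i$ on a common list of points, and the values are averaged exactly. On a spanning tree this takes a number of exchanges proportional to the diameter of the graph. The players share a random seed.

**Algorithm 2 (Randomized Secant Method).** Fix $h_0$, an integer power of two.

*Start-up.* From $v=0$, repeat $v\leftarrow v-\Phi(v)$ until $\|\Phi(v)\|\le\theta h_0/4$. Call the result $v_1$.

*Round $k\ge1$.* Player $i$ plays $x_i(P[v_k])$, and the following steps are performed.

1. Draw $\xi_k$ uniformly from $\mathbb B(0,1)$. Let $\mathcal S_k$ be the set of powers of two in $[h_{k-1}/(2Nk),\,h_{k-1}/2]$.
2. Evaluate $\Phi$ at $v_k$. For every $h\in\mathcal S_k$, also evaluate it at $w^h:=v_k+dh\,\xi_k$ and at $w^h+h\mathbf e_j$, $j=1,\dots,d$.
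3. Let $h_k$ be the smallest $h\in\mathcal S_k$ with $h\ge2\|\Phi(v_k)\|/\theta$, and put $w:=w^{h_k}$.
4. Let $J_k$ have columns $(\Phi(w+h_k\mathbf e_j)-\Phi(w))/h_k$, and set $v_{k+1}:=w-J_k^{-1}\Phi(w)$.

**Remark 1.** Algorithm 2 is a variant of Steffensen's method with a randomly displaced base point. The displacement makes its error depend on the mean-square deviation of $\Phi$ from an affine map, rather than the maximal deviation. Round $k$ uses at most $1+(d+1)\log_2(2Nk)$ points.

**Remark 2.** Averages of Lipschitz maps do not inherit strong monotonicity from their mean. Let $E\subset\mathbb R$ be closed, nowhere dense and $1$-periodic, with density $1/2$. Put $T_i(\lambda)=\int_0^\lambda\mathbf 1_E(t+U_i)\,dt$, with $U_i$ independent and uniform on $[0,1]$. Then $\bar T(\lambda)=\lambda/2$, but for every $N$ the average $T$ is locally constant on a dense open set. The analysis must therefore show that the equilibrium avoids such points, even though it depends on the sample.

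For a Lipschitz map $\phi:\mathbb R^d\to\mathbb R^d$, define
$$K_\phi(v):=\sup_{y\ne v}\frac{\|\phi(y)-\phi(v)\|}{\|y-v\|},$$
$$\beta_\phi(v,r)^2:=\min_{A\in\mathbb R^{d\times d}}\ r^{-2}\operatorname*{avg}_{y\in\mathbb B(v,r)}\|\phi(y)-\phi(v)-A(y-v)\|^2 .$$
Note that $\beta_\phi(v,r)$ is a seminorm in $\phi$. Let $\mathcal R:=\{(d+2)2^j:j\in\mathbb Z\}$ and $S_\phi(v)^2:=\sum_{r\in\mathcal R}\beta_\phi(v,r)^2$. The analysis rests on four lemmas.

**Lemma 1.** Under Assumptions 1–3, the following hold.

(i) Each $\Phi_i$ is $2$-Lipschitz, and $I-\bar\Phi$ is $(1-\theta)$-Lipschitz.

(ii) $\Phi$ has a zero, and all its zeros lie in $\mathbb B(0,10R)$.

(iii) If $\Phi(v)=0$ and $P[v]=(s,\lambda)$ with $\|\lambda\|<\Lambda$, then the responses to $P[v]$ form a variational GNE with multiplier $\lambda$. Every variational GNE with a multiplier of norm at most $\Lambda$ comes from a zero of $\Phi$.

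*Proof:* See Appendix A. ∎

**Lemma 2.** If $\phi:\mathbb R^d\to\mathbb R^d$ is Lipschitz with compact support and $p\ge4d$, then
$$\|K_\phi\|_p\le20\|D\phi\|_p,\qquad\|S_\phi\|_p\le Cp^3\|D\phi\|_p .$$

*Proof:* See Appendix B. ∎

For a failure probability $\delta\in(0,1)$, set from now on
$$p:=d\log\frac{120R}{\alpha\rho}+\log\frac2\delta,\qquad\kappa:=\frac{400d^3}{\theta^2}.$$

**Lemma 3.** Under Assumptions 1–3, with probability at least $1-\delta$, every zero $v^*$ of $\Phi$ satisfies the following, with $\eta:=C\sqrt{p/N}$:
$$K_\Delta(v^*)\le\eta,\qquad\|v^*-\bar v\|\le\frac{15R\eta}{\theta}, \tag{2}$$
$$\sum_{r\in\mathcal R,\ r\le1}\beta_\Delta(v^*,r)^2\le\frac{Cp^7}{N}. \tag{3}$$

*Proof:* See Appendix C. ∎

**Lemma 4.** Let $\Phi$ be any $2$-Lipschitz map with $\Phi(v^*)=0$, and let $\theta\in(0,1]$. For a matrix $M$ with $\|M^{-1}\|\le1/\theta$, put
$$\omega(r):=\sup_{0<\|y-v^*\|\le r}\frac{\|\Phi(y)-M(y-v^*)\|}{\|y-v^*\|},\qquad r_k:=(d+2)h_k .$$
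Suppose that $\kappa\omega(r_0)\le1$, $\|v_1-v^*\|\le h_0$ and $\|\Phi(v_1)\|\le\theta h_0/4$. Then every round $k\ge1$ of Algorithm 2 is well defined, $\|v_k-v^*\|\le h_k$, and
$$\frac{h_{k+1}}{h_k}\le\max\Big\{\kappa\omega(r_k),\frac1{Nk}\Big\}, \tag{4}$$
$$\mathbb E\Big[\Big(\frac{h_{k+1}}{h_k}\Big)^2\,\Big|\,\xi_1,\dots,\xi_{k-1}\Big]\le6\kappa^2\beta_\Phi(v^*,r_k)^2+\frac1{(Nk)^2}. \tag{5}$$

*Proof:* See Appendix D. ∎

We first treat Algorithm 1. Let $\hat v_k$ and $\hat y_k$ be the averages of $v_{i,k}$ and $y_{i,k}$ over the players. Let $c_k$ and $t_k$ be the root mean squares over $i$ of $\|v_{i,k}-\hat v_k\|$ and $\|y_{i,k}-\hat y_k\|$, respectively.

**Theorem 1.** Let Assumptions 1–4 hold and $N\ge CR^2p/\theta^2$. With probability at least $1-\delta$, the map $\Phi$ has a unique zero $v^*$, and the game has exactly one variational GNE $(x^*,\lambda^*)$ with $\|\lambda^*\|\le\Lambda$. On the same event, Algorithm 1 with $\gamma=\theta(1-\sigma)^2/32$ satisfies, from every initialization,
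$$E(k+1)\le\Big(1-\frac{\theta^2(1-\sigma)^2}{128}\Big)E(k),$$
where $E(k):=\|\hat v_k-v^*\|+c_k+\frac{\theta(1-\sigma)}{16}t_k$. Moreover,
$$\Big(\frac1N\sum_i\|x_{i,k}-x_i^*\|^2\Big)^{1/2}\le\frac{\sqrt2L}{\mu}E(k).$$

*Proof:* Work on the event of Lemma 3, and let $v^*$ be a zero of $\Phi$. The bound on $N$ gives $\eta\le\theta/2$ and $\|v^*-\bar v\|<1$. By Lemma 1(i) and (2),
$$\|y-\Phi(y)-v^*\|\le(1-\theta/2)\|y-v^*\|\qquad\forall y\in\mathbb R^d. \tag{6}$$
Hence $v^*$ is the only zero. The price in $P[v^*]$ has norm less than $\Lambda$ by Assumption 3, so Lemma 1(iii) gives the claim on equilibria.

Put $e_k:=\|\hat v_k-v^*\|$. Double stochasticity gives $\hat y_k=\frac1N\sum_i\Phi_i(v_{i,k})$ and $\hat v_{k+1}=\hat v_k-\gamma\hat y_k$. Thus $\|\hat y_k-\Phi(\hat v_k)\|\le2c_k$ and $\|\hat y_k\|\le2e_k+2c_k$. The root mean square of $\|v_{i,k+1}-v_{i,k}\|$ is at most $2c_k+\gamma(t_k+\|\hat y_k\|)$. Together with (6), these bounds give
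$$
\begin{aligned}
e_{k+1}&\le(1-\gamma\theta/2)e_k+2\gamma c_k,\\
c_{k+1}&\le\sigma c_k+\gamma t_k,\\
t_{k+1}&\le(\sigma+2\gamma)t_k+5c_k+4\gamma e_k .
\end{aligned}
$$
Add these inequalities with weights $1$, $1$ and $\theta(1-\sigma)/16$. The three terms of $E(k)$ are then multiplied by at most
$$1-\frac{\gamma\theta}4,\qquad1-\frac{13}{16}(1-\sigma),\qquad1-\frac{15}{32}(1-\sigma),$$
respectively. The first factor is the largest, and it equals the stated rate. The last claim follows from the Lipschitz continuity of the responses. ∎

Since $p$ is logarithmic in $1/\delta$, the failure probability in Theorem 1 can be taken exponentially small in $N$. We now turn to the superlinear rate.

**Theorem 2.** Let Assumptions 1–3 and 5 hold, and let $N\ge C\max\{\kappa^4p^2,\ \Gamma^2R^2p/\theta^2\}$. Let $h_0$ be the largest power of two with $4\kappa\Gamma(d+2)h_0\le1$, and put $k_1:=\lceil\log_2\log_2N\rceil+1$. With probability at least $1-\delta$ over the game, the start-up of Algorithm 2 takes at most $C\theta^{-1}\log(\kappa\Gamma R)$ rounds, and
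$$\|v_{k_1+k}-v^*\|\le\Big(\frac{Q}{Nk}\Big)^{k/2}\qquad\text{for all }k\ge1. \tag{7}$$
Here $Q$ does not depend on $k$, and its expectation over the seed is at most $C\kappa^2p^7$. The error of each player's decision is at most $\sqrt2L/\mu$ times the bound (7).

*Proof:* Work on the event of Lemma 3. The bound on $N$ gives (6), $\|v^*-\bar v\|\le1/(2\Gamma)$ and $2\kappa\eta\le N^{-1/4}$. By (6), each start-up step contracts the error by the factor $1-\theta/2$, and
$$\tfrac\theta2\|y-v^*\|\le\|\Phi(y)\|\le2\|y-v^*\| .$$
Since $\|v^*\|\le10R$, the start-up has the stated length, and it ends with $\|v_1-v^*\|\le h_0$.

Take $M:=D\bar\Phi(v^*)$. Lemma 1(i) gives $\|M^{-1}\|\le1/\theta$. For $r\le1/(2\Gamma)$, Taylor's formula for $\bar\Phi$ and (2) give
$$\omega(r)\le\eta+\Gamma r,\qquad\beta_\Phi(v^*,r)\le\beta_\Delta(v^*,r)+\Gamma r. \tag{8}$$
In particular $\kappa\omega(r_0)\le1$, so Lemma 4 applies.

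Put $\tau_k:=2\kappa\Gamma r_k$, so that $\tau_1\le1/4$. By (4) and (8),
$$\tau_{k+1}\le\tau_k\max\{\tau_k,N^{-1/4}\}.$$
Induction gives $\tau_k\le\max\{2^{-2^k},N^{-1/4}\}$. Hence $\tau_{k_1-1}\le N^{-1/4}$ and $\Gamma r_{k_1}\le\tau_{k_1}\le N^{-1/2}$.

The radii $r_k$ are strictly decreasing elements of $\mathcal R$ below $1$. So for every seed, (3) and (8) yield
$$\sum_{k\ge k_1}\beta_\Phi(v^*,r_k)^2\le\frac{Cp^7}N .$$
Define $Q:=N\sum_{k\ge k_1}(h_{k+1}/h_k)^2$. Summing (5) gives $\mathbb EQ\le C\kappa^2p^7$. Finally, $h_{k_1}\le1$, and the arithmetic–geometric mean inequality gives
$$\|v_{k_1+k}-v^*\|^2\le h_{k_1+k}^2\le\prod_{j=k_1}^{k_1+k-1}\Big(\frac{h_{j+1}}{h_j}\Big)^2\le\Big(\frac Q{Nk}\Big)^k. \qquad∎$$

To state the lower bound, define a *method with $q$ queries per round* as follows. It knows $u$ and the distribution of the game, and it may be randomized. In each round it chooses $q$ signals, using everything seen before, and observes every player's response to each of them. After $k$ rounds it outputs a price $\hat\lambda$.

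**Theorem 3.** For all integers $N,k,q\ge1$ there is a distribution of games with identically distributed types, $m_0=0$ and $m=1$, with the following properties. It satisfies Assumptions 1–3 and 5 with $\mu=2/3$, $L=\nu=\rho=1$, $\Gamma=2$, $\Lambda=3$ and $R=4$. Every method with $k$ rounds and $q$ queries per round has, with probability at least $3/4$,
$$|\hat\lambda-\lambda^*|\ge\Big(Cq\sqrt{Nk}\,\log(2qNk)\Big)^{-(k+1)} .$$

*Proof:* Let $n:=\lceil C_1(k+1)\log(2qNk)\rceil$, and define $\tau\le1/8$ and $A$ by
$$\tau^{-2}:=128\,n\log(300Nn),\qquad A:=288\,q\sqrt N/\tau .$$
If the absolute constant $C_1$ is large enough, then
$$(64A)^{-(k+1)}\ge6\cdot2^{-n},\qquad A\le Cq\sqrt{Nk}\log(2qNk). \tag{9}$$

*Step 1: the game.* For $o\in\{0,1/3\}$, the *cells of level $j$* are the half-open intervals between consecutive points of the grid $o+2^{-j}\mathbb Z$. For each player $i$ and each cell $I$ of level $0,\dots,n-1$, draw an independent coefficient $\zeta_{i,I}$ uniformly from $[-\tau,\tau]$. For $0\le j\le n$, put
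$$\psi^o_{i,j}(\lambda):=\sum_{I}\zeta_{i,I}\operatorname{dist}(\lambda,\mathbb R\setminus I),$$
where $I$ runs over the cells with offset $o$ and level less than $j$. This function is affine on each cell with offset $o$ and level $j$.

Form $\hat\psi^o_i$ from $\psi^o_{i,n}$ by keeping the term of a level-$j$ cell $I$ only if $\psi^o_{i,0},\dots,\psi^o_{i,j}$ all have slopes of modulus at most $1/8$ on $I$. Then $\hat\psi_i^o$ is $\frac14$-Lipschitz and bounded by $\frac18$. It is odd in the coefficients, so it has mean zero. Its value at $\lambda$ depends only on the coefficients of cells containing $\lambda$.

The function $\varphi_i:=\mathrm{id}+\hat\psi_i^0+\hat\psi_i^{1/3}$ has slopes in $[1/2,3/2]$. Take
$$X_i=[-1,4],\qquad f_i'=\varphi_i^{-1},\qquad g_i(x_i)=-x_i,\qquad b_i=-u,$$
where $u$ is independent of the types and uniform on $[1,2]$. On $[0,3]$ we have $x_i(\lambda)=T_i(\lambda)=\varphi_i(\lambda)$ and $\bar T(\lambda)=\lambda$, so the assumptions hold. Extend $T$ to $\mathbb R$ as the average of the $\varphi_i$. Then $\lambda^*=T^{-1}(u)\in[3/4,9/4]$. Let $\tilde T$ be the same average with no terms dropped.

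*Step 2: comparing $T$ and $\tilde T$.* Call $\lambda$ *good* if, for all $i$, $o$ and $j\le n$, the slope of $\psi^o_{i,j}$ has modulus at most $1/8$ on the level-$j$ cell containing $\lambda$ and on its two neighbors. By Hoeffding's inequality, a fixed $\lambda$ fails to be good with probability at most $12Nn\,e^{-1/(128n\tau^2)}=0.04$. Given the types, $\lambda^*$ has density at most $3/2$ on $[3/4,9/4]$. So $\lambda^*$ is good with probability at least $0.91$.

Suppose that $\lambda^*$ is good. Then $\tilde T(\lambda^*)=u$. Given $\lambda$, let $j\le n$ be the largest level with $|\lambda-\lambda^*|\le2^{-j}$, or $j=0$ if there is none. Between $\lambda^*$ and $\lambda$, each $\psi_{i,j}^o$ changes by at most $|\lambda-\lambda^*|/8$. The remainder $\psi^o_{i,n}-\psi^o_{i,j}$ vanishes if $j=n$, and otherwise changes by at most $\tau2^{-j}\le|\lambda-\lambda^*|/4$. Hence
$$|\tilde T(\lambda)-u|\le2|\lambda-\lambda^*|\le4|T(\lambda)-u|\qquad\forall\lambda. \tag{10}$$

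*Step 3: one round.* Strengthen the method by revealing all coefficients of all cells that contain a query. Treat $\hat\lambda$ as a query in round $k+1$. Let $R_t$ be the minimum of $1$ and all residuals $|T(\lambda)-u|$ seen in the first $t$ rounds.

Call a query of round $t$ *new* if it is at distance at least $R_{t-1}/3$ from all queries of earlier rounds. Any other query has residual at least $R_{t-1}/2$. If $R_{t-1}\ge6\cdot2^{-n}$, define
$$Y_t:=\min\Big\{\frac12,\ \min_{\lambda\text{ new}}\frac{|\tilde T(\lambda)-u|}{4R_{t-1}}\Big\}.$$
In this case (10) gives $R_t\ge Y_tR_{t-1}$ whenever $\lambda^*$ is good. If $R_{t-1}<6\cdot2^{-n}$, put $Y_t:=1/2$.

Condition on everything known before round $t$. Suppose that $R_{t-1}\ge6\cdot2^{-n}$, and let $\lambda$ be new. Choose $j<n$ with $R_{t-1}/6<2^{-j}\le R_{t-1}/3$. Neither of the two level-$j$ cells containing $\lambda$ contains an earlier query, so their coefficients are still independent and uniform.

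The two grids are at distance $2^{-j}/3$ from each other. So one of these cells, $I$, has $\operatorname{dist}(\lambda,\mathbb R\setminus I)\ge R_{t-1}/36$. The mean of $N$ independent uniform variables on $[-\tau,\tau]$ has density at most $\sqrt N/\tau$, because hyperplane sections of the unit cube have volume at most $\sqrt2$ [21]. Thus $\tilde T(\lambda)$ has conditional density at most $36\sqrt N/(\tau R_{t-1})$. A union bound gives
$$\mathbb P(Y_t\le y\mid\text{past})\le Ay\qquad\forall y>0 .$$
This bound also holds when $R_{t-1}<6\cdot2^{-n}$, since $A\ge2$.

*Step 4: all rounds.* Integrating the last bound gives $\mathbb E[(AY_t)^{-1/2}\mid\text{past}]\le2$. By Markov's inequality, $\prod_{t\le k+1}Y_t\ge(64A)^{-(k+1)}$ except with probability $4^{-(k+1)}\le1/16$.

Suppose that this holds and that $\lambda^*$ is good, which has probability at least $3/4$. By (9), all partial products of the $Y_t$ are at least $6\cdot2^{-n}$. Induction on $t$ then gives $R_t\ge\prod_{t'\le t}Y_{t'}$. Since $|\hat\lambda-\lambda^*|\ge\frac23R_{k+1}$, the theorem follows from (9). ∎

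**Corollary 1.** Fix $d$, $\delta$ and the constants in the assumptions. Let $\varepsilon\to0$, and let $N$ vary in any way such that the bound of Theorem 2 holds and $\log^2N\le\log(1/\varepsilon)$. Put
$$k^*:=\frac{2\log(1/\varepsilon)}{\log N+\log\log(1/\varepsilon)} .$$
With probability at least $1-2\delta$, Algorithm 2 finds $\lambda^*$ and every $x_i^*$ within $\varepsilon$ in $(1+o(1))k^*$ rounds, using $(N\log(1/\varepsilon))^{o(1)}$ queries per round.

Conversely, consider a method with $(N\log(1/\varepsilon))^{o(1)}$ queries per round that finds $\lambda^*$ within $\varepsilon$, with probability at least $1/2$, on all distributions in Theorem 3. It needs at least $(1-o(1))k^*$ rounds.

*Proof:* Write $\mathcal L:=\log(1/\varepsilon)$. By Markov's inequality, $Q\le C\kappa^2p^7/\delta$ except with probability $\delta$. For $k$ of order $k^*$ we then have $\log(Nk/Q)\ge(1-o(1))\log(N\mathcal L)$. The start-up and $k_1$ are $o(k^*)$, so (7) gives the first claim.

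For the second, suppose that $k\le k^*$ rounds suffice. Then $k\le\mathcal L$, and Theorem 3 forces $(k+1)(\frac12+o(1))\log(N\mathcal L)\ge\mathcal L$. ∎

**Remark 3.** Methods that query different players at different prices are covered by replacing $q$ with $qN$. They still need $(1/3-o(1))k^*$ rounds.

The factor $k^{-k/2}$ does not depend on a random population or on aggregative costs. Consider any game whose pseudo-gradient $F$ is continuous and $\mu$-strongly monotone on $X=\prod_iX_i$. Let the constraint be $g(x)\le b$, where $g$ is convex and $L$-Lipschitz. Let $x(\lambda)$ be the Nash equilibrium under the price $\lambda\ge0$, defined by (1) with $F$, $g$ and $X$. With $v^+$ the positive part of $v$, the map
$$\Phi(v):=v-v^++\frac{\mu}{L^2}\big(b-g(x(v^+))\big)$$
is $2$-Lipschitz, and its zeros correspond to the multipliers of the variational GNE. One evaluation of $\Phi$ now requires solving a game without coupled constraints.

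**Corollary 2.** For every such game, Lebesgue-almost every $b$, and every zero $v^*$ of $\Phi$, there are $\theta$, $h_0$ and a neighborhood of $v^*$ with the following property. From any $v_1$ in this neighborhood, the rounds of Algorithm 2 satisfy $\|v_{k+1}-v^*\|\le(Q/k)^{k/2}$ for all $k\ge1$, where $\mathbb EQ<\infty$.

*Proof:* Write $\Phi=\Phi^0+\mu b/L^2$. Consider the set of $v$ at which $\Phi^0$ is not differentiable or $\sum_{r\in\mathcal R,\,r\le1}\beta_{\Phi^0}(v,r)^2=\infty$. It is null, by Rademacher's theorem and by Lemma 2 applied to cutoffs of $\Phi^0$. Its Lipschitz image is therefore null. By the area formula, the image of the set where $D\Phi^0$ is singular is also null.

Hence, for almost every $b$, each zero $v^*$ has a finite square sum and an invertible Jacobian $M$, so that $\omega(r)\to0$ as $r\to0$. Take $\theta=\min\{1,1/\|M^{-1}\|\}$ and $h_0$ small. Lemma 4 applies when $v_1$ is close to $v^*$. Summing (5) and arguing as at the end of the proof of Theorem 2 gives the claim. ∎

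## IV. An Example

We examine the assumptions for a Nash–Cournot model like that of [1], with market size proportional to the number of firms. Firm $i$ has an arbitrary compact convex production set $X_i$ and supplies $H_ix_i=g_i(x_i)=A_ix_i$, where $\|A_i\|\le L$. Its cost is
$$f_i(x_i,s)=c_i(x_i)+\zeta_i^\top x_i-(\pi-s)^\top A_ix_i .$$
Here $c_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, $\zeta_i$ is a private cost shock, and $\pi$ is fixed. The response minimizes over $X_i$ the function
$$c_i(x_i)+\tfrac1{2N}\|A_ix_i\|^2+\big(\zeta_i+A_i^\top(s+\lambda-\pi)\big)^\top x_i .$$
At a point of differentiability, for any direction $\dot z=(\dot s,\dot\lambda)$, monotonicity of the optimality conditions and cocoercivity of the gradient give
$$\dot z^\top DT_i(z)\dot z\ge\|\dot s\|^2+\frac{\|A_i^\top(\dot s+\dot\lambda)\|^2}{L+L^2}\,\mathbf 1\{x_i(z)\in\operatorname{int}X_i\}.$$

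Suppose that $\zeta_i$ is standard Gaussian and independent of the other data, and that the $n_i$ are bounded. Suppose also that each $X_i$ contains a ball of fixed radius on which $\nabla c_i$ is uniformly bounded. Given the other data, the probability of an interior response is then bounded below, uniformly on $Z$. So $\bar T$ is strongly monotone, with a constant independent of $N$, as soon as
$$\frac1N\sum_i\mathbb E[A_iA_i^\top]\succeq cI\quad\text{for some fixed }c>0 .$$
For market-selection matrices, this asks that each market be served by a positive expected fraction of the firms. The rank condition of [1] asks that every firm serve every market.

Moreover, the expected response is a Gaussian convolution of a Lipschitz map. Hence $\bar T$ has a Lipschitz Jacobian, however irregular the boundaries of the $X_i$ are.

## V. Conclusion

In large aggregative games, regularity on average is enough for decentralized linear convergence under compact strategy sets and nonlinear coupled constraints. With a smooth mean response and exact averaging, the optimal error after $k$ rounds is $(Nk)^{-(1/2+o(1))k}$. The polynomial dependence on $d$ and $1/\theta$ has not been optimized. It remains open whether the gain in $N$ extends to non-aggregative games, and whether gradient evaluations can replace responses.

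## Appendix

### A. Proof of Lemma 1

(i) The maps $P$ and $I-P$ are nonexpansive, and $\alpha\ell\le1$. So $\Phi_i$ is $2$-Lipschitz. Up to an additive constant, $I-\bar\Phi=(I-\alpha\bar T)\circ P$. Its Lipschitz constant is at most $(1-2\alpha\nu+\alpha^2\ell^2)^{1/2}\le1-\theta$.

(ii) On $Z$ we have $\|z\|\le4R$ and $\|T(z)-u\|\le6R$. So $I-\Phi$ maps $\mathbb R^d$ continuously into $\mathbb B(0,10R)$, and Brouwer's theorem applies.

(iii) A point $z$ solves the variational inequality for $T-u$ on $Z$ if and only if $z=P[v]$ with $v=z-\alpha(T(z)-u)$. This is equivalent to $z=P[v]$ for a zero $v$ of $\Phi$. The same holds for $\bar T$ and $\bar\Phi$.

Let $x$ be the profile of responses to $z=(s,\lambda)$. The first block of the variational inequality says that $s$ is the projection of $s(x)$ onto $\mathbb B(0,3R)$. This means $s=s(x)$, because $\|s(x)\|\le2R$. The second block is implied by feasibility and complementarity, and it is equivalent to them when $\|\lambda\|<\Lambda$. ∎

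### B. Proof of Lemma 2

Let $\mathcal H_t$ be convolution with the Gaussian density of covariance $tI$, and put $\psi_t:=|D^2\mathcal H_t\phi|^2$. We first recall the standard martingale proofs of two dimension-free inequalities (cf. [22]).

Fix a horizon $\bar t$. Let $B_t$ be a Brownian motion whose initial point is distributed according to Lebesgue measure. By reversibility,
$$\mathbb E[G(B_{\bar t-t})\mid B_{\bar t}=v]=\mathcal H_tG(v).$$
For a function $f$, the process $M_t:=\mathcal H_{\bar t-t}f(B_t)$ is a martingale that ends at $f(B_{\bar t})$. Also $\mathcal H_{2t}f(v)=\mathbb E[M_{\bar t-t}\mid B_{\bar t}=v]$. The inequalities of Doob and Jensen, with $\bar t\to\infty$, give
$$\Big\|\sup_t\mathcal H_t|f|\Big\|_q\le\frac q{q-1}\|f\|_q\qquad(q>1). \tag{11}$$
By duality, for nonnegative functions $G_t$, arbitrary times $\tau(t)$ and any measure in $t$,
$$\Big\|\int\mathcal H_{\tau(t)}G_t\Big\|_{p/2}\le\frac p2\Big\|\int G_t\Big\|_{p/2}. \tag{12}$$

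For $f=D\phi$, the quadratic variation of $M$ is $\int_0^{\bar t}\psi_t(B_{\bar t-t})\,dt$. Burkholder's inequality [23] applies to Hilbert-space-valued martingales and $p\ge2$. It bounds the $L^p$ norm of the square root of the quadratic variation by $p-1$ times that of the terminal value. Conditioning on $B_{\bar t}$ and using $|D\phi|^2\le d\|D\phi\|^2$, we get
$$\Big\|\int_0^\infty\mathcal H_t\psi_t\,dt\Big\|_{p/2}\le dp^2\|D\phi\|_p^2 .$$
Since $\psi_{2t}\le\mathcal H_t\psi_t$, it follows that
$$\Big\|\int_0^\infty\psi_t\,dt\Big\|_{p/2}\le2dp^2\|D\phi\|_p^2. \tag{13}$$
Finally, comparing densities by Stirling's formula gives, for $G\ge0$,
$$\operatorname{avg}_{\mathbb B(v,r)}G\le3\sqrt d\,\mathcal H_{r^2/d}G(v). \tag{14}$$

*The bound on $K_\phi$.* Let $r=\|y-v\|$, $B=\mathbb B(v,r)$ and $q=p/2\ge2d$. For $x\in B$ and $t\in(0,1]$, the set $x+t(B-x)$ lies in $B$ and has volume $t^d\operatorname{vol}B$. Integrating along segments from $x$ and using Hölder's inequality,
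$$\|\phi(x)-\operatorname{avg}_B\phi\|\le2r\int_0^1t^{-d/q}dt\,\big(\operatorname{avg}_B\|D\phi\|^q\big)^{1/q}\le4r\big(\operatorname{avg}_B\|D\phi\|^q\big)^{1/q}.$$
Apply this with $x=v$ and $x=y$. By (14),
$$K_\phi^q\le8^q\cdot3\sqrt d\,\sup_t\mathcal H_t\|D\phi\|^q .$$
Inequality (11) in $L^2$ now gives $\|K_\phi\|_p\le8(6\sqrt d)^{1/q}\|D\phi\|_p\le20\|D\phi\|_p$.

*The bound on $S_\phi$.* For $r\in\mathcal R$, put $t=r^2$ and $G_t:=\|\phi-\mathcal H_t\phi\|^2/t$. Choose $A=D\mathcal H_t\phi(v)$ in the definition of $\beta_\phi$. Taylor's formula for $\mathcal H_t\phi$ gives
$$\tfrac13\beta_\phi(v,r)^2\le G_t(v)+\operatorname{avg}_{\mathbb B(v,r)}G_t+\frac t4\sup_{\mathbb B(v,r)}\psi_t. \tag{15}$$

By the heat equation, $\|\phi-\mathcal H_t\phi\|\le\frac{\sqrt d}2\int_0^t\psi_\tau^{1/2}d\tau$. Cauchy–Schwarz gives $G_t\le\frac d2\int_0^t(\tau/t)^{1/2}\psi_\tau\,d\tau$. Summing the geometric series over $r\in\mathcal R$,
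$$\sum_tG_t\le d\int_0^\infty\psi_\tau\,d\tau. \tag{16}$$

Next let $y\in\mathbb B(v,r)$ and $\tau\le t/2$. Consider the Gaussians of covariance $(t-\tau)I$ centered at $y$ and at $v$. Their likelihood ratio has second moment $e^{\|y-v\|^2/(t-\tau)}\le e^2$. Cauchy–Schwarz therefore gives $\psi_t(y)\le e^2\mathcal H_{t-\tau}\psi_\tau(v)$, and so
$$\frac t4\sup_{\mathbb B(v,r)}\psi_t\le e^2\int_{t/4}^{t/2}\mathcal H_{t-\tau}\psi_\tau(v)\,d\tau. \tag{17}$$

The intervals $[t/4,t/2]$ are disjoint. Sum (15) over $r$ and use (12), (14), (16) and (17), followed by (13). This gives
$$\|S_\phi^2\|_{p/2}\le Cpd^{3/2}\Big\|\int_0^\infty\psi_\tau\,d\tau\Big\|_{p/2}\le Cp^3d^{5/2}\|D\phi\|_p^2 .$$
Since $d\le p$, the lemma follows. ∎

### C. Proof of Lemma 3

We bound the expected volume of the set of bad points, and then show that a zero of $\Phi$ is unlikely to lie in that set.

Let $\chi:\mathbb R^d\to[0,1]$ be $(10R)^{-1}$-Lipschitz, equal to $1$ on $\mathbb B(0,20R)$ and equal to $0$ outside $\mathbb B(0,30R)$. Put
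$$\phi:=\chi\Delta=\frac1N\sum_i\phi_i,\qquad\phi_i:=\alpha\chi\cdot(T_i-\mathbb ET_i)\circ P .$$
The $\phi_i$ are independent and centered. They are $3$-Lipschitz, because $\alpha\ell\le1$ and $\|T_i-\mathbb ET_i\|\le3R$.

By the theorems of Rademacher and Fubini, for almost every $v$ the matrices $D\phi_i(v)$ exist almost surely. They are independent and have norm at most $3$. They are centered, by dominated convergence. Applying Hoeffding's inequality to pairs of vectors from a $1/4$-net of the unit sphere gives
$$\mathbb P(\|D\phi(v)\|>t)\le81^de^{-Nt^2/72}.$$
As $p\ge4d$, integration in $t$ and then in $v$ yields
$$\mathbb E\|D\phi\|_p^p\le(60R)^d\big(C_2\sqrt{p/N}\big)^p$$
for an absolute constant $C_2$. Let $C_3$ be the constant in the second bound of Lemma 2. Put $\eta:=40eC_2\sqrt{p/N}$ and
$$\mathcal B:=\{v:K_\phi(v)>\eta/2\}\cup\{v:S_\phi(v)>eC_2C_3\,p^3\sqrt{p/N}\}.$$
This is an open set determined by the types. Lemma 2 and Markov's inequality give
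$$\mathbb E\operatorname{vol}\mathcal B\le2(60R)^de^{-p}.$$

The map $\Phi^0:=\Phi+\alpha u$ is $2$-Lipschitz and is also determined by the types. A zero of $\Phi$ lies in $\mathcal B$ only if $u\in\alpha^{-1}\Phi^0(\mathcal B)$. The latter set has volume at most $(2/\alpha)^d\operatorname{vol}\mathcal B$. Conditioning on the types and using Assumption 2,
$$\mathbb P(\text{some zero of }\Phi\text{ lies in }\mathcal B)\le\Big(\frac2{\alpha\rho}\Big)^d\cdot2(60R)^de^{-p}=\delta .$$

Now let $v^*\notin\mathcal B$ be a zero. By Lemma 1, $\|v^*\|\le10R$. Since $\phi=\Delta$ on $\mathbb B(0,20R)$, we obtain (3), and also
$$\|\Delta(y)-\Delta(v^*)\|\le\tfrac\eta2\|y-v^*\|\qquad\text{for }\|y\|\le20R .$$
If $\|y\|>20R$, then $\Delta(y)=\Delta(P[y])$ and $\|P[y]-v^*\|\le20R\le2\|y-v^*\|$. Hence $K_\Delta(v^*)\le\eta$.

Finally, $\phi$ vanishes at some point within distance $30R$ of $v^*$, so $\|\Delta(v^*)\|\le15R\eta$. By Lemma 1(i),
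$$\theta\|v^*-\bar v\|\le\|\bar\Phi(v^*)\|=\|\Delta(v^*)\| ,$$
which completes the proof of (2). ∎

### D. Proof of Lemma 4

On $\mathbb B(v^*,r_0)$ we have $\|\Phi(y)\|\ge\frac\theta2\|y-v^*\|$, because $\omega(r_0)\le\theta/2$. We show by induction that
$$\|v_k-v^*\|\le h_{k-1},\qquad\|\Phi(v_k)\|\le\theta h_{k-1}/4. \tag{18}$$
The case $k=1$ is assumed. Under (18), the value $h_{k-1}/2$ is admissible in step 3. So $h:=h_k$ is defined, and $\|v_k-v^*\|\le h$. Put $w_0:=w$ and $w_j:=w+h\mathbf e_j$. These points lie in $\mathbb B(v^*,r_k)$, and $\|w-v^*\|\le(d+1)h$.

For any matrix $A$, let
$$E_A(y):=\Phi(y)-A(y-v^*),\qquad\Sigma_A^2:=\sum_{j=0}^d\|E_A(w_j)\|^2 .$$
The columns of $J_k-A$ are $(E_A(w_j)-E_A(w_0))/h$. Therefore $\|J_k-A\|\le2\sqrt d\,\Sigma_A/h$.

For $A=M$ we have $\Sigma_M\le5d^{3/2}\omega(r_k)h$. Hence $\|J_k-M\|\le10d^2\omega(r_k)\le\theta/2$, so $J_k$ is invertible and $\|J_k^{-1}\|\le2/\theta$. For every $A$,
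$$J_k(v_{k+1}-v^*)=(J_k-A)(w-v^*)-E_A(w),$$
and consequently
$$\|v_{k+1}-v^*\|\le\frac{10d^{3/2}}\theta\Sigma_A. \tag{19}$$
With $A=M$, this gives $\|v_{k+1}-v^*\|\le\kappa\omega(r_k)\theta h/8\le\theta h/8$. Since $\Phi$ is $2$-Lipschitz, (18) holds for $k+1$.

Either $h_{k+1}$ is the smallest element of $\mathcal S_{k+1}$, or $h_{k+1}/2<2\|\Phi(v_{k+1})\|/\theta$. In both cases (19) gives
$$\frac{h_{k+1}}{h_k}\le\max\Big\{\frac{80d^{3/2}}{\theta^2}\,\frac{\Sigma_A}{h_k},\ \frac1{Nk}\Big\}. \tag{20}$$
Taking $A=M$ proves (4).

For (5), let $A$ attain the minimum in $\beta_\Phi(v^*,r_k)$. The quantities $v_k$, $h_k$ and $A$ do not depend on $\xi_k$. Given $\xi_1,\dots,\xi_{k-1}$, each $w_j$ is therefore uniform on a ball of radius $dh$ inside $\mathbb B(v^*,r_k)$. The ratio of the two volumes is $(1+2/d)^d\le e^2$. Thus
$$\mathbb E[\Sigma_A^2\mid\xi_1,\dots,\xi_{k-1}]\le(d+1)e^2r_k^2\,\beta_\Phi(v^*,r_k)^2\le18e^2d^3h_k^2\,\beta_\Phi(v^*,r_k)^2 .$$
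Squaring (20) and inserting this bound proves (5). ∎
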